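# The Price of Finite-Rate Communication in Decentralized Learning via Gibbs Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the worst-case effect of finite-rate links on a chain of Gibbs algorithms is determined up to universal constants, for convex losses and log-concave reference measures in high dimension. With unlimited links, nested Gibbs measures attain the optimal value of the centralized empirical risk minimization with relative-entropy regularization (ERM-RER). It is shown that one forward pass with $B$ bits per link attains this value with the regularization factor multiplied by $\Theta(1+d/\log B)$, where $d$ is the dimension of the models, and that no protocol does better. The datasets are arbitrary, and the messages contain no data points. When a link can carry a few data points, $d$ is replaced by the logarithm of the dynamic range of the problem, which is again optimal. The core idea is that each client uses, as reference measure, the law of an average of independent samples from the measure it receives.

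## I. Introduction

Gibbs algorithms are the solutions to ERM-RER problems [3]. Bermudez, Perlaza, and Esnaola [1] showed that a chain of clients recovers the centralized Gibbs algorithm when each client adopts the Gibbs measure of its predecessor as reference measure. Their construction transmits probability measures exactly. They leave open the effect of the distortion caused by finite-rate links, and note that a Gibbs measure may be as expensive to transmit as the datasets. The question is raised again in [2].

Several lines of work address related questions. The communication needed to find a minimizer of a sum of convex functions is studied in [4], [5]. Sequential approximations of posteriors appear in [6], with regret or frequentist guarantees in [7]–[9]. Coresets summarize the posterior of a given dataset by weighted data points [10], and memory lower bounds for one-pass continual learning are proved in [11]. In online learning, logarithmic regret with small memory is known for exp-concave losses with bounded gradients [12] and for portfolio selection [14], [15]. These results do not determine what $B$ bits achieve when the losses are merely convex and each client holds an entire, arbitrary dataset.

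This paper determines that trade-off. Performance is measured by the optimal values of the clients' ERM-RER problems, whose weighted sum equals the centralized optimal value under exact nesting. The effect of finite rate is expressed as an *inflation* of the centralized regularization factor. The optimal inflation is of order $1+d/\log B$ in general. It is of order $1+\Lambda/\log B$ when data points are short, where $\Lambda$ is logarithmic in the parameters of the problem. Without convexity, messages of exponential length may still be no better than silence, up to a constant factor.

Some ingredients are borrowed. Restarts financed by negative regret come from [13], [14]. Subtracting a tangent plane before subsampling is the control variate of [16]. The random choice of tangent planes is a soft-covering argument [17], and the ratio $d/\log B$ has a counterpart in polytope approximation [18]. The converse combines random polytopes in the style of Gluskin [19] with a planted item, as in streaming lower bounds [20].

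Section II introduces the learning system, and Section III recalls Gibbs algorithms. Section IV states the main results, which are proved in Section V. Section VI discusses their limitations.

## II. Supervised Machine Learning

Consider $K$ clients that share a set of models $\mathcal M\subset\mathbb R^d$, with $d\ge2$, which is a convex body of diameter $R$. They also share a set of data points $\mathcal Z$ and a loss function $\ell:\mathcal Z\times\mathcal M\to[0,\infty)$. Client $k$ holds a dataset $\boldsymbol z_k\in\mathcal Z^{n_k}$. The aggregated dataset $\boldsymbol z_0$ has $n_0=\sum_{k=1}^Kn_k$ points. For $k\in\{0,\dots,K\}$, the empirical risk and its expectation are

$$
\mathsf L_k(\theta)\triangleq\frac1{n_k}\sum_{i=1}^{n_k}\ell(z_{k,i},\theta),\qquad \mathsf R_k(P)\triangleq P(\mathsf L_k),
$$

where $P(f)$ denotes $\int f\,\mathrm dP$. The centralized problem has reference measure $Q_0$ and regularization factor $\lambda_0>0$. As in [1], client $k$ uses $\lambda_k=n_0\lambda_0/n_k$.

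**Definition 1 (Convex system).** These objects, datasets excluded, form a *convex system of range* $\Lambda\ge2$ if:

1. every function $\ell(z,\cdot)$ is convex and $G$-Lipschitz;
2. $Q_0$ is a probability measure with a log-concave density and support $\mathcal M$; and
3. $\max\{d,K,GR/\lambda_0\}\le e^\Lambda$.

The system has *$b$-bit data*, with $b\ge1$, if $|\mathcal Z|\le2^b$.

No smoothness, strong convexity, or similarity among the datasets is assumed. Logarithms are natural, $D(\cdot\|\cdot)$ is the relative entropy, and $C,c$ are positive universal constants that may change between occurrences.

## III. Gibbs Algorithms

For a probability measure $\mu$ on $\mathcal M$ and a bounded measurable function $f$, define the value $\Phi(\mu,f)$ and the Gibbs probability measure $\mu[f]$ by

$$
\Phi(\mu,f)\triangleq-\log\mu(e^{-f}),\qquad \frac{\mathrm d\mu[f]}{\mathrm d\mu}\triangleq e^{-f+\Phi(\mu,f)}.
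$$

Direct substitution gives

$$
D(P\|\mu[f])=D(P\|\mu)+P(f)-\Phi(\mu,f),\tag{1}
$$

$$
\Phi(\mu,f+f')=\Phi(\mu,f)+\Phi(\mu[f],f').\tag{2}
$$

By (1), the measure $\mu[f]$ is the unique minimizer in

$$
\Phi(\mu,f)=\min_P\{P(f)+D(P\|\mu)\}.\tag{3}
$$

Let $F_k\triangleq\mathsf L_k/\lambda_k$, so that $F_0=\sum_{k=1}^KF_k$. Given a reference measure $Q_k$, the Gibbs algorithm of client $k$ is $P_k\triangleq Q_k[F_k]$. With $V_k\triangleq\Phi(Q_k,F_k)$, the weighted sum of the local ERM-RER optimal values is

$$
\mathsf J\triangleq\sum_{k=1}^K\frac{n_k}{n_0}\Big(\mathsf R_k(P_k)+\lambda_kD(P_k\|Q_k)\Big)=\lambda_0\sum_{k=1}^KV_k.
$$

Under the nested structure of [1], in which $Q_1=Q_0$ and $Q_{k+1}=P_k$, identities (2) and (3) yield

$$
\mathsf J=\min_P\{\mathsf R_0(P)+\lambda_0D(P\|Q_0)\}.\tag{4}
$$

Equality (4) is the centralized performance guarantee studied hereunder. For the logarithmic loss and $\lambda_0=1/n_0$, the value $V_k$ is the loss incurred when $Q_k$ is used to predict $\boldsymbol z_k$.

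## IV. Main Result

This section first defines finite-rate protocols, then states the main result (Theorem 1), and finally derives a guarantee on unseen data.

### A. Communication Protocol

**Definition 2 (Protocol).** In a *$B$-bit protocol*, client $k$ derives a probability measure $Q_k$ on $\mathcal M$ from the message of client $k-1$, which is empty if $k=1$. It then sends to client $k+1$ a string in $\{0,1\}^B$ that depends on that message and on $\boldsymbol z_k$. Both steps may use common randomness. The measure $Q_k$ may not depend on $\boldsymbol z_k$.

**Definition 3 (Inflation).** A protocol has *inflation $\kappa$ at radius $\gamma$* if, for all datasets and all $P$ with $D(P\|Q_0)\le\gamma$,

$$
\mathbb E[\mathsf J]\le\mathsf R_0(P)+\kappa\lambda_0D(P\|Q_0)+\lambda_0,\tag{5}
$$

where the expectation is over the randomness of the protocol.

Exact nesting has inflation $1$. The choice $Q_k=Q_0$, which needs no communication, has inflation $K$.

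The radius $\gamma$ describes the relative-entropy neighborhood considered in [1]. If $Q_0$ is uniform and $\kappa\ge1$, the radius $2d\Lambda$ imposes no restriction. Indeed, shrink $\mathcal M$ by the factor $e^{-\Lambda}$ towards a minimizer of $\mathsf L_0$. The uniform measure on the resulting set has relative entropy $d\Lambda$ and risk at most $\min\mathsf L_0+\lambda_0$. Hence, the minimizer of the right-hand side of (5) has relative entropy at most $d\Lambda+1$.

### B. Decentralized Algorithms

Fix $d,K,\Lambda$, and $B$. Let $\kappa^\star$ be the infimum of all $\kappa$ such that every convex system with these parameters admits a $B$-bit protocol with inflation $\kappa$ at radius $2d\Lambda$. Let $\kappa_b^\star$ be the same quantity for systems with $b$-bit data.

**Theorem 1.** *Assume that*

$$
C\log d\le\Lambda\le d\le K\le e^{\Lambda/2},\tag{6}
$$

*that $B\ge d^C$, and that $\Lambda^2\le b\le\sqrt B$. Then, with universal constants,*

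$$
\kappa^\star=\Theta\Big(1+\frac d{\log B}\Big),\qquad \kappa_b^\star=\Theta\Big(1+\frac\Lambda{\log B}\Big).
$$

Theorem 1 follows from the next two theorems, with $\gamma=2d\Lambda$ and $s=B^{1/4}$. The first does not require (6).

**Theorem 2 (Achievability).** *Consider a convex system of range $\Lambda$, a radius $\gamma\in[1,e^\Lambda]$, and a real $s\ge\Lambda^C$.*

*(a) There is a protocol with*

$$
B\le\gamma ds,\qquad\kappa\le C\Big(1+\frac{d+\Lambda}{\log s}\Big).
$$

*It uses $\boldsymbol z_k$ only through $\mathsf L_k$, and its messages describe piecewise affine functions on $\mathcal M$.*

*(b) If the system has $b$-bit data, there is a protocol with*

$$
B\le(\gamma b+d)s,\qquad\kappa\le C\Big(1+\frac{\Lambda}{\log s}\Big).
$$

*Each message consists of one vector and at most $\gamma s$ weighted data points.*

**Theorem 3 (Converse).** *Assume (6) and $B\ge d$. For each item below, there is a system of range $\Lambda$, with $Q_0$ uniform on a cube, in which every $B$-bit protocol with inflation $\kappa$ at radius $2d\Lambda$ satisfies the stated bound.*

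*(a) $\kappa\ge c(1+d/\log B)$, for a convex system.*

*(b) $\kappa\ge c(1+\Lambda/\log B)$, for a convex system with $\Lambda^2$-bit data and loss $\ell((x,y),\theta)=(\langle x,\theta\rangle-y)_+$.*

*(c) $\kappa\ge cK$, provided that $16K^2B\le2^{d/2}$, for a system that satisfies Definition 1 except for the convexity of the loss.*

*These bounds hold even if every client hears all previous messages.*

With $s=\Lambda^C$, the messages in Theorem 2 contain about $\gamma$ affine functions or data points, up to a power of $\Lambda$. The number of clients and the sizes of the datasets affect the bounds only through $\Lambda$. On the other hand, a constant inflation for all convex systems requires $e^{\Omega(d)}$ bits per link.

### C. Centralized Performance Guarantees

Guarantee (5) carries over to unseen data by the argument of Zhang [21]. Assume that all data points are independent and that those of client $k$ have law $P_{Z_k}$. Fix $\theta^\circ\in\mathcal M$, and let $\beta=1/(n_0\lambda_0)$ and $\ell^\circ(z,\theta)=\ell(z,\theta)-\ell(z,\theta^\circ)$. Define the excess risk and its annealed version by

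$$
\mathsf E_k(\theta)\triangleq\int\ell^\circ(z,\theta)\,\mathrm dP_{Z_k}(z),\qquad
\mathsf E_k^\beta(\theta)\triangleq-\frac1\beta\log\int e^{-\beta\ell^\circ(z,\theta)}\,\mathrm dP_{Z_k}(z).
$$

**Corollary 1.** *Under (5), every fixed $P$ with $D(P\|Q_0)\le\gamma$ satisfies*

$$
\mathbb E\sum_{k=1}^K\frac{n_k}{n_0}P_k(\mathsf E_k^\beta)\le\sum_{k=1}^K\frac{n_k}{n_0}P(\mathsf E_k)+\kappa\lambda_0D(P\|Q_0)+\lambda_0.
$$

*Proof:* Let $f=F_k-F_k(\theta^\circ)-\beta n_k\mathsf E_k^\beta$. Then $\mathbb E e^{-f(\theta)}=1$ for all $\theta$, and $Q_k$ is independent of $f$. By (3) and Jensen's inequality, $\mathbb E[P_k(f)+D(P_k\|Q_k)]\ge\mathbb E\Phi(Q_k,f)\ge0$. That is, $\beta n_k\mathbb E P_k(\mathsf E_k^\beta)\le\mathbb E[V_k-F_k(\theta^\circ)]$. Summing over $k$ and applying (5) completes the proof. ∎

For instance, consider a well-specified logarithmic loss with true parameter $\theta^\circ$, a uniform $Q_0$, and $\beta=1/2$. Then $\mathsf E_k^\beta$ dominates the squared Hellinger distance, and the bound is $O(\kappa d\Lambda/n_0)$. The same argument gives $O(d\Lambda/n_0)$ for the centralized Gibbs algorithm.

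## V. Proof of Main Result

In the protocol, each client replaces its risk by a short random function that lies, in expectation, below a fixed multiple of that risk. The resulting Gibbs measure is too spread out to serve as a reference measure. Averaging $N$ independent samples contracts it, at the cost of a factor $N$ in relative entropy. Subsections A and B show that this contraction more than compensates for the information discarded. Subsection C uses the surplus to bound the message length. Subsection D proves the converse.

### A. Preliminaries

Three known facts are used.

**(F1)** Marginals of log-concave functions are log-concave [22].

**(F2)** A real log-concave variable $W$ with standard deviation $\sigma>0$ has density at most $1/\sigma$ and satisfies $\Pr(W\ge\mathbb EW)\ge1/e$ [23, Lemmas 5.4 and 5.5]. Consequently, including when $\sigma=0$,

$$
\Pr(W\ge\mathbb EW+\sigma/30)\ge1/3.\tag{7}
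$$

**(F3)** Let $X,X'$ be log-concave vectors in $\mathbb R^d$ with zero mean and identity covariance. Then $\operatorname{Var}f(X)\le C\log d$ for all 1-Lipschitz $f$ [24]. Moreover, $\mathbb E\|X'\|\le C(\log d)^2\,\mathbb E\|X\|$ for every gauge $\|\cdot\|$, that is, every finite, nonnegative, positively homogeneous convex function. This follows from [24] and the two-sided Gaussian comparison in [25, Theorem 1.5], one side of which is due to Eldan and Lehec.

Throughout Subsections A and B, $\rho$ is a log-concave probability measure with support $\mathcal M$. Let $X_1,X_2,\dots$ be independent with law $\rho$, let $Y_m=\frac1m\sum_{i\le m}X_i$, and let $p_m$ be the density of $mY_m$. Define

$$
\mathsf A_N\rho\triangleq\sum_{j\ge0}\pi_j\operatorname{Law}(Y_{2^jN}),\qquad\pi_j\triangleq\frac3{4^{j+1}}.
$$

The measures $\mathsf A_N\rho$ and $\rho$ have the same mean. Convexity of the relative entropy and data processing give, for any other such measure $\nu$,

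$$
D(\mathsf A_N\rho\|\mathsf A_N\nu)\le\sum_j\pi_j2^jN\,D(\rho\|\nu)=\tfrac32N\,D(\rho\|\nu).\tag{8}
$$

For $m\ge2$ and $y$ in the interior of $\mathcal M$, let $\rho_{m,y}$ be the law of $X_1$ given $Y_m=y$. Write

$$
\imath_m(x,y)\triangleq\log\frac{\mathrm d\rho_{m,y}}{\mathrm d\rho}(x)=\log\frac{p_{m-1}(my-x)}{p_m(my)},\qquad D_m(y)\triangleq D(\rho_{m,y}\|\rho).
$$

By (F1), $\imath_m(\cdot,y)$ is concave and $\rho_{m,y}$ is log-concave. By symmetry, $\rho_{m,y}$ is the conditional law of each of $X_1,\dots,X_m$, so its mean is $y$.

**Lemma 1.** *If $\rho_{m,y}(\mathcal E)\ge1/3$ for all $y\in\mathcal W$, then*

$$
\Pr(Y_m\in\mathcal W)\le9\,(16\rho(\mathcal E))^{m/4}.
$$

*This applies whenever $\mathcal E=\mathcal W$ is the complement of a closed convex set.*

*Proof:* Given $Y_m=y\in\mathcal W$, the fraction of $X_1,\dots,X_m$ lying in $\mathcal E$ has mean at least $1/3$. It is therefore at least $1/4$ with conditional probability at least $1/9$. Unconditionally, that event has probability at most $2^m\rho(\mathcal E)^{m/4}$. For the last claim, separate $y$ from the convex set by a hyperplane and apply (F2). ∎

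**Lemma 2.** *For even $m$ and $u\ge1$,*

$$
\mathbb E\,e^{mD_m(Y_m)/4}\le3^d,\qquad
\rho_{m,y}\big\{x:\imath_m(x,y)\ge u(5D_m(y)+3)\big\}\le e^{-u}.
$$

*Proof:* Let $p=p_{m/2}$ and $\bar p=\sup p$. Given $Y_m=y$, the law of $(X_1,\dots,X_{m/2})$ has density at most $\bar p/p_m(my)$ with respect to $\rho^{\otimes m/2}$. Relative entropy with respect to a product measure is superadditive, so $\frac m2D_m(y)\le\log(\bar p/p_m(my))$. The expectation in the statement is thus at most $\sqrt{\bar p}\int\sqrt{p_m}$.

Let $S,S'$ be independent with density $p$. The Cauchy–Schwarz inequality and the convexity of $p^{-1/2}$ give

$$
\Big(\int\sqrt{p_m}\Big)^2\le\mathbb E\Big[p\big(\tfrac{S+S'}2\big)^{-1/2}\Big]\int\sqrt{p(x/2)}\,\mathrm dx\le2^d\Big(\int\sqrt p\Big)^2.
$$

Integrating $\sqrt{p(x)p(x')}\le p(\frac{x+x'}2)$ over $x$ gives $\sqrt{\bar p}\int\sqrt p\le2^d$. The first claim follows because $2^{3/2}<3$.

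For the second claim, write $\imath=\imath_m(\cdot,y)$ and $D=D_m(y)$. By (F1), $\varphi(t)=\rho_{m,y}(\imath\ge t)$ is log-concave. A change of measure gives $\varphi(-1)\ge1-1/e$ and $\rho_{m,y}(\imath_+)\le D+1/e$. By Markov's inequality, $\varphi(5D+2)\le1/5\le\varphi(-1)/e$. Log-concavity then yields $\log\varphi(t)\le-(t+1)/(5D+3)$ for $t\ge5D+2$. ∎

The next lemma removes the large values of $\imath_m$ while preserving conditional means exactly. The mass removed at one averaging length is passed on to the next, which is the reason for the mixture in $\mathsf A_N$.

**Lemma 3.** *Let $N$ be even and $m_j=2^jN$. There exist functions $\alpha_j:\mathcal M^2\to[0,1]$, $j\ge0$, such that, with $\alpha_j$ evaluated at $(X_1,Y_{m_j})$ inside expectations:*

*(i) $\mathbb E[\alpha_j\mid Y_{m_j}]=\pi_j$ and $\mathbb E[\alpha_jX_1\mid Y_{m_j}]=\pi_jY_{m_j}$;*

*(ii) $\sum_j\mathbb E[\alpha_j\mid X_1]\le1$;*

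*(iii) $\alpha_j(x,y)=0$ whenever $\imath_{m_j}(x,y)\ge(9+6j)(5D_{m_j}(y)+3)$.*

*Proof:* Starting from $\omega_0=1$, weights $\omega_j:\mathcal M^2\to[0,1]$ are constructed such that

$$
\mathbb E[\omega_j\mid Y_{m_j}]=4^{-j},\qquad\mathbb E[\omega_jX_1\mid Y_{m_j}]=4^{-j}Y_{m_j}.\tag{9}
$$

Fix $j$ and $y$, and let $\mathbb E_y$ denote expectation over $X\sim\rho_{m_j,y}$. Write $\omega=\omega_j(\cdot,y)$ and $\epsilon=4^{-j}$. Let $\mathcal B$ be the set of $x$ described in (iii). By Lemma 2, its probability is at most $e^{-9-6j}\le(\epsilon^2/72)^2$.

Let $W=\langle v,X-y\rangle$ have unit variance. By (9) and the density bound in (F2),

$$
\mathbb E_y[\omega W_+]=\tfrac12\mathbb E_y[\omega|W|]\ge\tfrac12\int_0^{\epsilon/2}(\epsilon-2t)\,\mathrm dt=\epsilon^2/8.
$$

Also $\mathbb E_y[|W|\mathbf 1_{\mathcal B}]\le\epsilon^2/72$, by the Cauchy–Schwarz inequality. Hence,

$$
\tfrac18\mathbb E_y[\omega W_+\mathbf 1_{\mathcal B^c}]\ge\epsilon^2/72\ge-\mathbb E_y[\omega W\mathbf 1_{\mathcal B}].
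$$

The left-hand side is the support function at $v$ of the compact convex set

$$
\{\mathbb E_y[\chi\omega\mathbf 1_{\mathcal B^c}(X-y)]:\ \chi:\mathcal M\to[0,1/8]\}.
$$

This set therefore contains $-\mathbb E_y[\omega\mathbf 1_{\mathcal B}(X-y)]$. Take the corresponding $\chi$ of least $L^2$ norm, which makes the choice measurable in $y$.

The weight $\tilde\omega=\omega(\mathbf 1_{\mathcal B}+\chi\mathbf 1_{\mathcal B^c})$ satisfies $\mathbb E_y[\tilde\omega(X-y)]=0$ and $\mathbb E_y\tilde\omega\le\epsilon/4$. Let $\omega_j'(\cdot,y)$ be the convex combination of $\tilde\omega$ and $\omega$ with expectation $\epsilon/4$. Set

$$
\alpha_j=\omega_j-\omega_j',\qquad\omega_{j+1}=\mathbb E[\omega_j'\mid X_1,Y_{m_{j+1}}].
$$

Properties (i) and (iii) hold by construction. Property (9) passes to $j+1$ because $X_1\to Y_{m_j}\to Y_{m_{j+1}}$ is a Markov chain and $\mathbb E[Y_{m_j}\mid Y_{m_{j+1}}]=Y_{m_{j+1}}$. Finally, $\mathbb E[\alpha_j\mid X_1]=\mathbb E[\omega_j\mid X_1]-\mathbb E[\omega_{j+1}\mid X_1]$, and the sum in (ii) telescopes. ∎

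### B. Short Minorants of a Convex Function

Let $h$ be a nonnegative, convex, Lipschitz function on $\mathcal M$. Denote by $\tau_y\le h$ a tangent plane of $h$ at an interior point $y$. By Jensen's inequality, the sequence $a_j\triangleq\mathbb Eh(Y_{2^jN})$ is nonincreasing.

**Lemma 4.** *Let $q\in(0,c]$, $h\le e^\Lambda$, and $N$ be even. The inequality*

$$
\Phi(\rho,g)\ge\min\{2q,\ \mathsf A_N\rho(h)-q^{5/4}\}
$$

*holds in the following two cases:*

*(a) for some $g=\max\{0,\tau_{y_1},\dots,\tau_{y_M}\}$ with $M\le q^{-48}$, if $N\ge C\big(1+\frac{d+\Lambda}{\log(1/q)}\big)$;*

*(b) for $g=h$, if $N\ge C\big(1+\frac\Lambda{\log(1/q)}\big)$.*

*Proof:* Let $\psi(t)=1-e^{-t_+}$. Then $\psi(t)\ge t-t^2/2$, and $\Phi(\rho,g)\ge\rho(\psi(g))$ for $g\ge0$. Let $s_m(y)=\rho_{m,y}(\tau_y^2)^{1/2}$. Under $\rho_{m,y}$, the variable $\tau_y$ is log-concave with mean $h(y)\ge0$. Thus, (7) gives

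$$
\rho_{m,y}\big(\tau_y\ge s_m(y)/30\big)\ge1/3.\tag{10}
$$

*Case (b).* Assume that $\Phi(\rho,h)<2q$. By Markov's inequality, $\mathcal E=\{h\ge q^{3/4}/30\}$ satisfies $\rho(\mathcal E)\le120q^{1/4}$. By (10) and Lemma 1, the event $s_N(Y_N)>q^{3/4}$ has probability at most $9q^{N/20}\le q^2e^{-\Lambda}$. On its complement, use $\psi(h(X_1))\ge\psi(\tau_{Y_N}(X_1))$ and condition on $Y_N$. This gives

$$
\rho(\psi(h))\ge a_0-q^2-q^{3/2}/2\ge\mathsf A_N\rho(h)-q^{5/4}.
$$

*Case (a).* Let $m_j=2^jN$. Call a pair $(j,y)$ *typical* if

$$
j\le\log_2(1/q)\quad\text{and}\quad D_{m_j}(y)\le2^{-j}\log(1/q)/20.
$$

For each $j\le\log_2(1/q)$, Lemma 2 shows that $(j,Y_{m_j})$ is atypical with probability at most $3^dq^{N/80}\le q^2e^{-\Lambda}$.

Suppose first that some typical pair has $s_{m_j}(y)>q^{3/4}$, and let $\mathcal E=\{\tau_y\ge q^{3/4}/30\}$. By (10) and data processing, $D_{m_j}(y)\ge\frac13\log(1/\rho(\mathcal E))-\log2$. Hence $\rho(\mathcal E)\ge q^{3/20}/8$, and $g=(\tau_y)_+$ satisfies $\Phi(\rho,g)\ge cq^{9/10}\ge2q$.

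Suppose now that $s_{m_j}(y)\le q^{3/4}$ for all typical pairs. Since $h(y)\le s_{m_j}(y)$, this implies $a_0\le1$. Let $W=(j,y)$ be drawn by taking $j$ with probability $\pi_j$ and then $y$ from the law of $Y_{m_j}$. With the functions of Lemma 3, define

$$
\zeta(x,W)=\pi_j^{-1}\alpha_j(x,y)\,e^{\imath_{m_j}(x,y)}\,\mathbf 1\{W\text{ is typical}\}.
$$

By (ii), $\mathbb E\zeta(x,W)\le1$ for almost every $x$. For typical pairs, the threshold in (iii) is at most $40\log(1/q)$ and $\pi_j\ge3q^2/4$. Hence, $\zeta\le q^{-43}$.

Draw $M=\lceil q^{-47}\rceil$ independent copies $W_l=(j_l,y_l)$. Set $g=\max\{0,\tau_{y_1},\dots,\tau_{y_M}\}$ and $Z(x)=\frac1M\sum_l\zeta(x,W_l)$. Since $0\le\psi\le1$,

$$
\frac1M\sum_l\zeta(x,W_l)\psi(\tau_{y_l}(x))\le Z(x)\psi(g(x))\le\psi(g(x))+(Z(x)-1)_+.
$$

Moreover, $\mathbb E(Z(x)-1)_+\le(\operatorname{Var}Z(x))^{1/2}\le q^2$. Integrating with respect to $\rho$ and using (i) gives

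$$
\begin{aligned}
\mathbb E\rho(\psi(g))&\ge\sum_{j\le\log_2(1/q)}\mathbb E\big[\alpha_j\psi(\tau_{Y_{m_j}}(X_1));\ \text{typical}\big]-q^2\\
&\ge\sum_{j\le\log_2(1/q)}\big(\pi_j(a_j-q^2)-q^{3/2}/2\big)-q^2.
\end{aligned}
$$

The omitted indices contribute at most $q^2$ to $\sum_j\pi_ja_j$. The last expression is therefore at least $\mathsf A_N\rho(h)-q^{5/4}$, and some realization of $g$ attains this bound. ∎

The following lemma shows that doubling the averaging length produces a strict gain.

**Lemma 5.** *There exists $\delta\in[c\Lambda^{-12},1]$, depending only on $\Lambda$, with the following property. If $h$ vanishes at the mean of $\rho$, $\mathsf A_{2N}\rho(h)=q>0$, and $h\le8e^\Lambda q$, then $\mathsf A_N\rho(h)\ge(1+2\delta)q$.*

*Proof:* Since $\sum_j\pi_ja_{j+1}=q$, it holds that $q\le a_1\le4q/3$. Choose affine coordinates in which $Y_{2N}$ has zero mean and identity covariance, so that $h(0)=0$. The convex set $\mathcal S=\{h\le8q\}$ contains $Y_{2N}$ with probability at least $5/6$. By (7) and separation, it contains the ball of radius $1/30$ about the origin.

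The gauge $\|\cdot\|$ of $\mathcal S$ is thus 30-Lipschitz, and $\|Y_{2N}\|$ has a median at most $1$. By the two parts of (F3), for every positive integer $L_1$,

$$
\mathbb E\|Y_{2N}\|\le C\sqrt{\log d},\qquad\mathbb E\|Y_{2NL_1}\|\le C(\log d)^{5/2}/\sqrt{L_1}.
$$

For a power of two $L_1=O(\Lambda^5)$, Markov's inequality gives $\Pr(Y_{2NL_1}\notin\mathcal S/32)\le2^{-8}$. Lemma 1, applied to the law of $Y_{2NL_1}$, then gives $\Pr(Y_{2NL_1L_2}\notin\mathcal S/32)\le9\cdot2^{-L_2}$.

By convexity, $h\le q/4$ on $\mathcal S/32$. Take a power of two $L_2=O(\Lambda)$ with $72e^\Lambda2^{-L_2}\le1/4$, and write $L_1L_2=2^l$. Then $a_{l+1}\le q/2$, and

$$
\mathsf A_N\rho(h)-q=\sum_j\pi_j(a_j-a_{j+1})\ge\pi_l(a_1-a_{l+1})\ge\pi_lq/2.
$$

The choice $\delta=\pi_l/4$ completes the proof. ∎

### C. Proof of Theorem 2

Let $q=s^{-1/52}$. The assumption on $s$ ensures that $q$ is small enough for Lemma 4 and that $q^{1/4}\le\delta$. Let $N$ be the smallest even integer allowed by the corresponding case of Lemma 4. By Lemmas 4 and 5, every $h$ satisfying the assumptions of Lemma 5 admits a function $g$, of the form given in Lemma 4, such that

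$$
0\le g\le h,\qquad\Phi(\rho,g)\ge(1+\delta)q.\tag{11}
$$

*1) Messages.* Client $k$ receives a convex function $U_k$, defined up to an additive constant, which is a linear function plus $J_k$ *terms*. In case (a), a term is the maximum of zero and at most $q^{-48}$ affine functions. In case (b), it is a nonnegative multiple of some $\ell(z,\cdot)$. Initially, $U_1=0$ and $J_1=0$. The client sets

$$
\nu_k=Q_0[U_k],\qquad Q_k=\mathsf A_{2N}\nu_k.
$$

*2) Local update.* Write $F_k=\sum_if_i$, where $f_i$ is convex and $(w_iG/\lambda_0)$-Lipschitz, and $\sum_iw_i=w\triangleq n_k/n_0$. In case (a), the only summand is $F_k$. In case (b), $f_i=\ell(z_{k,i},\cdot)/(n_0\lambda_0)$ and $w_i=1/n_0$.

Let $T=\lceil e^{2\Lambda}/q\rceil$, $\epsilon=1/T$, $a=1/(3N)$, and $S_0=0$. For $t=0,\dots,T-1$, the client proceeds as follows.

- It forms the log-concave measure $\rho_t=\nu_k[(1-\epsilon)S_t]$.
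- It takes a tangent plane $u_i$ of $f_i$ at the mean of $\rho_t$, and sets $h_i=f_i-u_i$ and $e_i=\mathsf A_{2N}\rho_t(h_i)$. Note that $0\le h_i\le2w_ie^\Lambda$.
- For each $i$ with $e_i\ge w_i/4$, it obtains $g_i$ from (11), with $\rho=\rho_t$ and $h=qh_i/e_i$.
- It draws a function $\Delta_t$ that equals $2\epsilon a\sum_iu_i$ with probability $1/2$, equals each such $g_i$ with probability $\epsilon ae_i/q$, and is zero otherwise.
- It sets $S_{t+1}=(1-\epsilon)S_t+\Delta_t$.

Let $r_t$ be the conditional probability that some $g_i$ is drawn at step $t$. By the choice of $T$, $r_t\le1/2$, so the draw is well defined. Let $J$ count the steps at which some $g_i$ is drawn, and put $\eta=a(1-(1-\epsilon)^T)\ge1/(5N)$.

*3) Analysis of the update.* Condition on the received message, and let $\mathbb E_t$ denote expectation given the first $t$ steps. Pointwise on $\mathcal M$,

$$
\mathbb E_t\Delta_t\le\epsilon a\sum_i(u_i+h_i)=\epsilon aF_k,
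$$

and therefore

$$
\mathbb ES_T\le\eta F_k.\tag{12}
$$

Next, (3) gives

$$
\Phi(\nu_k,(1-\epsilon)S_t)=(1-\epsilon)\rho_t(S_t)+D(\rho_t\|\nu_k)\ge(1-\epsilon)\Phi(\nu_k,S_t)+\epsilon D(\rho_t\|\nu_k).\tag{13}
$$

The affine function $u=\sum_iu_i$ has oscillation at most $we^\Lambda$ on $\mathcal M$. Hoeffding's lemma thus gives $\frac12\Phi(\rho_t,2\epsilon au)\ge\epsilon a(\rho_t(u)-w/4)$. The indices with $e_i<w_i/4$ contribute at most $w/4$ to $\sum_ie_i$. Furthermore, $\mathsf A_{2N}\rho_t(F_k)=\rho_t(u)+\sum_ie_i$, because averaging preserves the mean. Together with (11), these observations yield

$$
\mathbb E_t\Phi(\rho_t,\Delta_t)\ge\epsilon a\big(\mathsf A_{2N}\rho_t(F_k)-w/2\big)+\delta qr_t.\tag{14}
$$

On the other hand, (3) and (8) give

$$
V_k\le\mathsf A_{2N}\rho_t(F_k)+D(\rho_t\|\nu_k)/a.\tag{15}
$$

Add (13) and (14) using (2), and then apply (15). This gives

$$
\mathbb E_t\Phi(\nu_k,S_{t+1})\ge(1-\epsilon)\Phi(\nu_k,S_t)+\epsilon a(V_k-w/2)+\delta qr_t.
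$$

Since $(1-\epsilon)^{T-1}\ge1/3$, iteration yields

$$
\mathbb E\Phi(\nu_k,S_T)\ge\eta(V_k-w/2)+\frac{\delta q}3\,\mathbb EJ.\tag{16}
$$

*4) Transmission.* The function $U_k+S_T$ has at most $J_k+J$ terms. If $J_k+J>3\gamma/(\delta q)$, the client *restarts*: it sends $U_{k+1}=0$, with $J_{k+1}=0$. Otherwise, it sends $U_k+S_T$, with $J_{k+1}=J_k+J$. The coefficients are rounded so that the error has oscillation at most $\eta/(2K)$ and the weights of data points stay nonnegative. Rounding preserves convexity.

A message has at most $\gamma q^{-2}$ terms. Each $g_i$ is $(8G/\lambda_0)$-Lipschitz and at most $e^\Lambda$. Consequently, the ratio between the range of each coefficient and its required precision is $\exp(O(\Lambda+\log(1/q)))$, so $1/q$ bits per coefficient suffice. The message length is at most $\gamma dq^{-52}$ in case (a) and $(\gamma b+d)q^{-52}$ in case (b).

*5) Performance.* Fix $P$ with $D(P\|Q_0)\le\gamma$, and define

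$$
\Psi_k\triangleq D(P\|\nu_k)+\frac{\delta q}3J_k\ge0.
$$

By (1), (12), and (16), the local update changes this potential by at most $\eta(P(F_k)-V_k+w/2)$ in expectation. A restart replaces a value larger than $\gamma$ by $D(P\|Q_0)\le\gamma$, so it cannot increase the potential. By (1), rounding increases it by at most $\eta/(2K)$. Summing over the clients gives

$$
0\le\mathbb E\Psi_{K+1}\le D(P\|Q_0)+\eta\Big(P(F_0)-\mathbb E\sum_kV_k+1\Big).
$$

This proves (5) with $\kappa=1/\eta\le5N$. ∎

### D. Proof of Theorem 3

The hard datasets conceal a good model in a long list. Let $\sigma=(\sigma_1,\sigma_2,\dots)$ be a finite sequence of independent finite-valued random variables. Suppose that $\boldsymbol z_k$ is a function of $\sigma_{\le k}$ and of a list with $M$ entries. One entry, at a uniformly random position, is $\sigma_{>k}$. The others are independent copies of $\sigma_{>k}$.

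Let $\Pi_k$ consist of the randomness of the protocol and its first $k$ messages. Let $\Pi_k'$ be the same object when all entries of all lists are independent copies.

**Lemma 6.** *The total variation distance between $(\Pi_k,\sigma)$ and $(\Pi_k',\sigma)$ is at most $k\sqrt{B/M}$.*

*Proof:* Let $\Pi_k''$ extend $\Pi_{k-1}'$ by the message $W$ that client $k$ computes from its true list. By data processing, the distance between $(\Pi_k,\sigma)$ and $(\Pi_k'',\sigma)$ is at most the distance at step $k-1$.

Now condition on $(\Pi_{k-1}',\sigma_{\le k})$, which is independent of $\sigma_{>k}$. The entries $\Gamma_1,\dots,\Gamma_M$ of the list are then independent and identically distributed, and independent of the position of $\sigma_{>k}$. The message $W$ is a function of them. Hence,

$$
I(\sigma_{>k};W)\le\frac1M\sum_jI(\Gamma_j;W)\le\frac{H(W)}M\le\frac BM.
$$

The product of the marginals of $\sigma_{>k}$ and $W$ is their joint law under $\Pi_k'$. Pinsker's inequality and induction complete the proof. ∎

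*1) Construction.* Let $r=d$ in part (a) and $r=\lfloor\Lambda/10\rfloor$ in part (b). By (6), $r$ exceeds a large constant. Set

$$
M=16r^2B,\quad L=\max\Big\{1,\Big\lfloor\frac{cr}{\log(2M)}\Big\rfloor\Big\},\quad S=\lceil\log_2(2L)\rceil,\quad H=L2^S.
$$

For small $c$, $LS\le r\le K$. Let $Q_0$ be uniform on $\mathcal M=[-2H,2H]^d$. All losses depend only on the first $r$ coordinates, and the other coordinates are omitted from the notation. Clients beyond the first $LS$ have zero loss.

Let $\sigma_1,\dots,\sigma_{LS}$ be independent and uniform on $\{-1,1\}^r$, and define

$$
t_k=2^{S-\lceil k/L\rceil},\qquad\theta_k=\sum_{i\le k}t_i\sigma_i,\qquad\theta^\star=\theta_{LS}.
$$

Client $k$ knows $\theta_k$. Its list determines vectors $\xi_{k,1},\dots,\xi_{k,M}$, each distributed as $\theta^\star-\theta_k$, one of which equals $\theta^\star-\theta_k$. Define the polytope

$$
\mathcal C_k=\operatorname{conv}\{\pm\xi_{k,j}:j\le M\}+\tfrac1{100}[-1,1]^r.
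$$

Step 3 specifies losses for which

$$
F_k\ge0,\qquad F_k=0\ \text{ on }\theta_k+\mathcal C_k,\qquad F_k\ge r\ \text{ outside }\theta_k+6\mathcal C_k.\tag{17}
$$

The uniform measure $P$ on $\theta^\star+\frac1{100}[-1,1]^r$ then satisfies

$$
P(F_0)=0,\qquad D(P\|Q_0)=r\log(200H)\le\min\{CrS,\,2d\Lambda\}.\tag{18}
$$

*2) Cost incurred by each client.* Fix $k\le LS$. Suppose first that $Q_k$ is computed from $\Pi_{k-1}'$. Then $\sigma_k$ is independent of $(Q_k,\theta_{k-1},\mathcal C_k)$.

For a compact set $\mathcal C$, let $\mathsf w(\mathcal C)=\mathbb E_\varepsilon\max_{x\in\mathcal C}\langle\varepsilon,x\rangle$, where $\varepsilon$ is uniform on $\{-1,1\}^r$. Since $\sum_{i>k}t_i^2\le2Lt_k^2$, the maximal inequality for sub-Gaussian variables gives

$$
\mathbb E\max_j|\langle\varepsilon,\xi_{k,j}\rangle|\le2t_k\sqrt{Lr\log(2M)}.
$$

If $L\ge2$, the right-hand side is at most $t_kr/1000$. If $L=1$, the left-hand side is zero. Thus, $\mathsf w(\mathcal C_k)\le t_kr/50$ with probability at least $9/10$.

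On this event, fix a model $\theta$. Let $\mathcal E$ be the set of sign vectors $v$ such that $\theta\in\theta_{k-1}+t_kv+6\mathcal C_k$. If nonempty, $\mathcal E$ lies in a translate of $6\mathcal C_k/t_k$, so $\mathsf w(\mathcal E)\le r/2$. The function $\varepsilon\mapsto\max_{v\in\mathcal E}\langle\varepsilon,v\rangle$ equals $r$ on $\mathcal E$ and changes by at most $2$ when one sign changes. McDiarmid's inequality gives $\Pr(\sigma_k\in\mathcal E)\le e^{-r/8}$.

Integrate over $\theta$ with respect to $Q_k$ and apply Markov's inequality. With probability at least $9/10-e^{-r/16}$,

$$
Q_k(\theta_k+6\mathcal C_k)\le e^{-r/16},\qquad\text{and hence}\qquad V_k\ge-\log(e^{-r/16}+e^{-r})\ge r/20.
$$

By Lemma 6, this probability decreases by at most $1/4$ in the actual protocol. Since $V_k\ge0$, it follows that $\mathbb EV_k\ge r/40$. Averaging (5) over the construction and using (18) gives

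$$
LSr/40\le C\kappa rS+1.
$$

Therefore, $\kappa\ge cL\ge c(1+r/\log B)$, where the last step uses $B\ge r$.

*3) Losses.* In both parts, take $\lambda_0=1/n_0$, so that $F_k$ is the sum of the losses of client $k$. Let $\|\cdot\|_k$ be the norm with unit ball $\mathcal C_k$.

For part (a), client $k$ holds the single data point $(\theta_k,\mathcal C_k)$, with loss $r(\|\theta-\theta_k\|_k-1)_+$. This loss satisfies (17) and is $100r$-Lipschitz. By (6), $GR/\lambda_0\le Kd^{O(1)}\le e^\Lambda$.

For part (b), let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|_k$, which satisfies $\|x\|_1/100\le\|x\|_*\le2H\|x\|_1$. Put $A=8rH$. In this norm, every vector lies within $A/8$ of an integer vector. Let $\mathcal U$ be a maximal $(A/4)$-separated set of integer vectors in $\{\|x\|_*\le A\}$. A comparison of volumes gives $|\mathcal U|\le9^r$. Every $x$ with $\|x\|_*\le3A/4$ lies within $3A/8$ of $\mathcal U$, so for all $v$,

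$$
\tfrac38A\|v\|_k\le\max_{x\in\mathcal U}\langle x,v\rangle\le A\|v\|_k.
$$

Client $k$ holds the points $(x,\langle x,\theta_k\rangle+A)$, with $x\in\mathcal U$, padded with zeros to $9^r$ points. For the loss $(\langle x,\theta\rangle-y)_+$, the last display implies (17). All entries are integers of magnitude $r^{O(1)}$, so a data point takes $O(r\log r)\le\Lambda^2$ bits. By (6), $GR/\lambda_0\le K9^rd^{O(1)}\le e^\Lambda$.

*4) Nonconvex losses.* For part (c), let $\sigma_1,\dots,\sigma_K$ be constant, and let $\sigma_{K+1}=\theta^\star$ be uniform on $\{-1,1\}^d$. Take $\mathcal M=[-2,2]^d$, $M=16K^2B$, and $\lambda_0=1/K$. The single data point of client $k$ is its list $\Gamma_1,\dots,\Gamma_M$, with loss

$$
F_k(\theta)=4d\big(\min_j\|\theta-\Gamma_j\|_\infty-1/4\big)_+.
$$

The range is at most $\Lambda$, as in part (a). The uniform measure on $\theta^\star+[-\frac14,\frac14]^d$ has zero risk and relative entropy $d\log8$.

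A measure $Q_k$ computed from $\Pi_{k-1}'$ is independent of the list. It therefore gives the set $\{F_k<d\}$ expected mass at most $M2^{-d}\le2^{-d/2}$. Markov's inequality and Lemma 6 yield $\mathbb EV_k\ge cd$ for all $k$, and (5) implies $\kappa\ge cK$. ∎

## VI. Conclusions and Final Remarks

For convex losses, the effect of finite-rate communication on a chain of Gibbs algorithms amounts to a change of the centralized regularization factor. Under (6), the optimal change is a factor of order $1+d/\log B$, which does not grow with the number of clients. Short data points reduce it to order $1+\Lambda/\log B$. In both cases, the number of items in a message can be kept proportional to the relative-entropy radius, up to a power of $\Lambda$.

These results have several limitations. They concern the ERM-RER objective, in expectation over the randomness of the protocol. They do not assert that the last client recovers the centralized Gibbs measure. The converse is a worst-case statement, so smaller inflations may be possible for particular losses or identically distributed data. The optimal inflation is not determined here when $\Lambda>d$ or when the radius is much smaller than $d$. The exponents in the message lengths have not been optimized, and no claim of computational efficiency is made. Finally, although the protocol of Theorem 2(a) transmits no data points, it carries no formal privacy guarantee.
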